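# The Topological Complexity of Counterfactual Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assumption that determines counterfactuals from experiments cannot be statistically verified. We ask whether it can at least be harmless: compatible with every possible experimental result, yet strong enough to make counterfactuals learnable. When the causal order is known, it can. When the order is unknown and there are at least three variables, it cannot, and we count how many assumptions are then needed to accommodate all experimental results. For recursive structural causal models on $n$ binary variables, the number is exactly $\lfloor (n-1)^2/4\rfloor+1$ if each assumption must make counterfactual inequalities verifiable. It lies between $n!/3^n$ and $n!/2^{\lfloor n/2\rfloor}$ if each must support uniformly consistent estimation. It is $n!/\Theta(\log n)^n$ if each need only support uniform bounds of a fixed nontrivial width. With infinitely many variables, no countable family meets even the first requirement.

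## 1 Introduction and Motivation

Experiments rarely settle counterfactual questions. The causal hierarchy theorem makes this precise in terms of measure [1], and Ibeling and Icard [10] make it precise in terms of topology. They study the projection $\varpi:\mathfrak S_3\to\mathfrak S_2$ from counterfactual distributions to families of interventional distributions, and show that the points with a unique preimage form a meager set. Since the statistically verifiable hypotheses are the open sets [6], they conclude that no assumption licensing counterfactual inference can be verified.

A familiar response is to treat the missing information as a matter of choice. If the data are silent about how potential outcomes are coupled [3], we may stipulate a coupling, such as rank preservation or the Gumbel-max rule [14]. De Lara [4] develops this view systematically for Markovian models with a given graph, separating the unfalsifiable counterfactual choice from the testable interventional constraints. Such a stipulation may be wrong, but it appears to carry no empirical risk.

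The spaces of [10] let us examine this appearance, because they are built without fixing a graph or an order. A stipulation that fits all possible data is a section of $\varpi$. It supports inference from samples, in the sense of [10], exactly when it is continuous. So we ask: **does $\varpi$ have a continuous section, and if not, how many partial sections does it take to cover $\mathfrak S_2$?** Counts of this kind go by the name of topological complexity in root finding [18] and motion planning [5].

The answer depends on what each assumption is required to deliver.

| Required of each assumption | Order known | Order unknown |
|---|---|---|
| Counterfactual inequalities are verifiable | $1$ | exactly $\lfloor (n-1)^2/4\rfloor+1$ (Thm. 1) |
| Uniformly consistent estimation | $1$ | between $n!/3^n$ and $n!/2^{\lfloor n/2\rfloor}$ (Thm. 3) |
| Uniform bounds of width $\varepsilon\in(0,1)$ | $1$ | $n!/\Theta(\log n)^n$ (Thm. 4) |

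Ibeling and Icard show that knowing the temporal order does not suffice for counterfactual inference. The last two rows say that, for uniform inference, nearly that much information is necessary. However an exhaustive family of assumptions is designed, naming one member takes $(1-o(1))\log_2 n!$ bits.

The closest earlier impossibility results concern causal discovery from observational data. Under faithfulness, uniform consistency fails [16], and consistent methods can be driven to reverse their conclusions repeatedly [11]. We borrow from [11] the strategy of nested small perturbations. Those results concern a fixed inductive assumption. Ours quantify over all assumptions, and grant the learner every experiment. Work that takes a graph or an order as given characterizes the possible interventional distributions [19] or computes counterfactual bounds [17]. The obstruction studied here lies in how the different orders fit together.

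Our basic example is the "jamming" correlation from the foundations of physics [8], whose causal structure is analyzed in [20]. A related conflict between hidden-variable models for different time orders appears in [7]. To our knowledge, the consequences for counterfactual learning, and all of the counts above, are new.

§2 sets up the problem and §3 develops the tools. The theorems appear in §4 and §5. The main text gives the short proofs and sketches the longer ones, which are given in full in the appendices.

## 2 Causal Models and Causal Assumptions

### 2.1 Levels 2 and 3

We work in the setting of [10]. Let $\mathbf V$ be a set of binary variables, with $|\mathbf V|=n<\infty$ except in §4.2. A *structural causal model* (SCM) has an exogenous random element $U$ and, for each $V\in\mathbf V$, a mechanism $f_V$ that computes $V$ from $U$ and the parents of $V$. The parent relation is acyclic. All mechanisms may share $U$, so confounding is unrestricted.

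An *intervention* $\alpha$ fixes the values of some (possibly no) variables, and $V_\alpha$ is the resulting value of $V$. The *counterfactual distribution* of the model is the joint law $\mu$ of all the $V_\alpha$. Its projection $\varpi(\mu)=(\nu_\alpha)_\alpha$ lists the law of $\mathbf V_\alpha$ for each $\alpha$ separately.

**Definition 1.** $\mathfrak S_3$ is the set of counterfactual distributions of SCMs, and $\mathfrak S_2=\varpi(\mathfrak S_3)$. A *lift* of $\nu\in\mathfrak S_2$ is any $\mu\in\mathfrak S_3$ with $\varpi(\mu)=\nu$.

For finite $\mathbf V$ the weak topologies on these spaces are Euclidean. On $\mathfrak S_3$ we use the distance $d(\mu,\mu')=\max_E|\mu(E)-\mu'(E)|$, where $E$ ranges over counterfactual events.

**Definition 2.** A *layering* is an ordered partition $\pi=(B_1,\dots,B_m)$ of $\mathbf V$. Let $\mathfrak S_3^\pi$ consist of the counterfactual distributions of SCMs in which each variable's parents lie in strictly earlier blocks, and let $\mathfrak S_2^\pi=\varpi(\mathfrak S_3^\pi)$. A layering $\pi'$ *refines* $\pi$ if it is obtained by splitting blocks in place. In that case $\mathfrak S_3^\pi\subseteq\mathfrak S_3^{\pi'}$.

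We identify a total order $\prec$ with a layering into singletons, and write
$$O(\nu)=\{\prec\ :\ \nu\in\mathfrak S_2^\prec\}$$
for the nonempty set of orders compatible with $\nu$. Since $U$ can select all mechanisms jointly, $\mathfrak S_3^\pi$ is the convex hull of finitely many deterministic models. Thus $\mathfrak S_3^\pi$ and $\mathfrak S_2^\pi$ are polytopes, and each $\mathfrak S_i=\bigcup_\prec\mathfrak S_i^\prec$ is compact.

For a valuation $v$ of $\mathbf V$, let $F(v)=(f_V(v,U))_V$ list the outputs of all the mechanisms on input $v$, and let $Q_v$ be its law. If $\alpha$ agrees with $v$ and leaves exactly the set $T$ untouched, then uniqueness of solutions gives
$$\nu_\alpha(v)=Q_v(F_T=v_T).\tag{1}$$
In particular, two SCMs with the same laws $Q_v$ agree at Level 2.

### 2.2 Assumptions

**Definition 3.** An *assumption* is a set $H\subseteq\mathfrak S_3$. It is *stable* if $\varpi$ maps $H$ homeomorphically onto $\varpi(H)$. Its *width* is
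$$w(H)=\max\{d(\mu,\mu') : \mu,\mu'\in\overline H,\ \varpi(\mu)=\varpi(\mu')\}.$$
A family of assumptions $H_i$ is *exhaustive* if $\bigcup_i\varpi(H_i)=\mathfrak S_2$.

Exhaustiveness does not require any $H_i$ to be true. It requires only that some $H_i$ survive the experiments. By compactness, width zero implies stability. An assumption that identifies counterfactuals and is given by continuous equations and weak inequalities is closed, so it has width zero.

**Definition 4.** $R(n)$ is the least size of an exhaustive family of stable assumptions. $N_\varepsilon(n)$ is the least size of an exhaustive family of assumptions of width at most $\varepsilon$.

### 2.3 Statistical Meaning

As in [10], a learner receives $\ell$ independent samples from each $\nu_\alpha$. A hypothesis is *verifiable given $H$* if there are $\delta<1$ and a test for each $\ell$ such that, for $\mu\in H$:

1. if $\mu$ violates the hypothesis, every test affirms it with probability at most $\delta$;
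2. if $\mu$ satisfies it, the probability of affirming it tends to $1$.

Let $\mathrm{risk}_\ell(H)=\inf_{\hat\mu}\sup_{\mu\in H}\mathbb E\,d(\hat\mu,\mu)$, where $\hat\mu$ ranges over estimators.

**Proposition 1.** (a) $H$ is stable iff every hypothesis $\mu(E)>r$ is verifiable given $H$.

(b) $\mathrm{risk}_\ell(H)\ge w(H)/2$ for all $\ell$, and $\limsup_\ell\mathrm{risk}_\ell(H)\le w(H)$. So $H$ admits a uniformly consistent estimator iff $w(H)=0$.

Part (a) is the correspondence of [6, 10] relativized to $H$. Both parts are proved in Appendix A.

## 3 Effects and Orders

### 3.1 Affecting and Moving

An experiment can show that $X$ influences a set of variables without showing which member it influences. A counterfactual distribution must name a member. All our lower bounds come from this difference.

**Definition 5.** Let $\alpha$ range over interventions not touching $X$, and let $(\alpha,x)$ add $X:=x$ to $\alpha$. For $S\subseteq\mathbf V$ put
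$$e_\nu(X,S)=\sum_{\alpha,x}\big\|\,\nu_{\alpha,x}|_{S\setminus\{X\}}-\nu_\alpha|_{S\setminus\{X\}}\big\|_1 ,$$
where the bars denote marginals. Say $X$ *affects* $S$ in $\nu$ if $e_\nu(X,S)>0$ (cf. [20]). Say $X$ *moves* $Y\neq X$ in $\mu$ if $\mu(Y_{\alpha,x}\ne Y_\alpha)>0$ for some $\alpha,x$.

**Lemma 1.**

- (a) Affecting and moving are open conditions. If $X$ affects $S$, it affects every superset of $S$.
- (b) If $X$ affects $S$ in $\varpi(\mu)$, then $X$ moves some $Y\in S\setminus\{X\}$ in $\mu$.
- (c) If $X$ moves $Y$ in $\mu\in\mathfrak S_3^\prec$, then $X\prec Y$.
- (d) $O(\nu')\subseteq O(\nu)$ for all $\nu'$ sufficiently near $\nu$.

*Proof.* Part (a) is immediate. For (b), almost surely equal vectors have the same law. For (c), an intervention does not change earlier variables. For (d), the finitely many sets $\mathfrak S_2^\prec$ are closed. ∎

**Example 1.** Let $U$ be a fair bit. For $t\in[0,1]$ consider the model
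$$Z=U,\qquad X=\begin{cases}Z&\text{with probability }t,\\ \text{a fresh fair bit}&\text{otherwise,}\end{cases}\qquad Y=U\oplus X .$$
For $t\in[-1,0]$ exchange $Y$ with $Z$ and use $|t|$. At $t=0$ the two models have the same laws $Q_v$, so we obtain a continuous path $(\nu^t)_{t\in[-1,1]}$ in $\mathfrak S_2$. Throughout the path, setting $X:=x$ gives $Y\oplus Z=x$.

If $t>0$ then $Z$ affects $\{X\}$, so $Z$ precedes $X$ in every compatible order. Changing $X$ must then change $Y$. If $t<0$ then $Y$ precedes $X$. Hence *every* lift $\mu$ of $\nu^t$ satisfies
$$\mu(Y_{X:=0}\ne Y_{X:=1})=\begin{cases}1,&t>0,\\0,&t<0.\end{cases}\tag{2}$$
In particular, the probability that $X$ was necessary for $Y$ jumps from $0$ to $1$ as $t$ crosses zero, whatever coupling is stipulated.

**Corollary 1.** For $n\ge3$, every assumption of width less than $1$ excludes a nonempty open subset of $\mathfrak S_2$. It is therefore exposed to experimental refutation.

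*Proof.* Otherwise the compact set $\varpi(\overline H)$ is all of $\mathfrak S_2$. Pad Example 1 with independent bits and take lifts of $\nu^t$ in $\overline H$. Limit points as $t\to0^+$ and $t\to0^-$ are lifts of $\nu^0$ at distance $1$, by (2). ∎

### 3.2 Building Sections

Call $\pi=(B_1,\dots,B_m)$ *admissible* for $\nu$ if, for each $j$, no $X\in B_j$ affects $B_1\cup\dots\cup B_j$.

**Lemma 2.** If $\pi$ is admissible for $\nu\in\mathfrak S_2$, then $\nu\in\mathfrak S_2^\pi$.

*Proof sketch.* Inverting (1) shows that the marginal of $Q_v$ on the first $j$ blocks depends only on the values of $v$ in the first $j-1$. We can therefore generate $F(v)$ one block at a time. ∎

We use two classical results.

**Fact 1** (Hoffman [9]). There is $\kappa=\kappa(n)$ such that, for all $\pi$, $\mu\in\mathfrak S_3^\pi$ and $\nu'\in\mathfrak S_2^\pi$, some lift $\mu'\in\mathfrak S_3^\pi$ of $\nu'$ satisfies $d(\mu,\mu')\le\kappa\|\varpi(\mu)-\nu'\|$. This is the error bound for linear systems, applied to the finitely many polytopes $\mathfrak S_3^\pi$.

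**Fact 2** (Michael [13]). A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Euclidean space has a continuous selection.

**Lemma 3.** Let $K\subseteq\mathfrak S_2$. Suppose each $\nu\in K$ is assigned a layering $\pi(\nu)$ with $\nu\in\mathfrak S_2^{\pi(\nu)}$, and that $\pi(\nu')$ refines $\pi(\nu)$ for all $\nu'\in K$ sufficiently near $\nu$. Then $K=\varpi(H)$ for a stable $H$. If $K$ is compact, then $w(H)=0$.

*Proof.* The set $\Gamma(\nu)$ of lifts of $\nu$ in $\mathfrak S_3^{\pi(\nu)}$ is nonempty, compact and convex. If $\mu\in\Gamma(\nu)$ and $\nu'\in K$ is near $\nu$, then $\mu\in\mathfrak S_3^{\pi(\nu')}$. By Fact 1, $\mu$ is within $\kappa\|\nu-\nu'\|$ of $\Gamma(\nu')$. So $\Gamma$ is lower semicontinuous. Let $H$ be the image of a continuous selection. If $K$ is compact, so is $H$. ∎

Taking $\pi$ constant shows that one assumption of width zero suffices when the order is known.

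### 3.3 Perturbations

For a nonempty set $T\not\ni X$, an order *meets the requirement* $(X,T)$ if it places $X$ before some member of $T$.

**Lemma 4.** Fix $\nu\in\mathfrak S_2$ and a list of requirements. Suppose the set $O'$ of orders in $O(\nu)$ that meet them all is nonempty. Then arbitrarily near $\nu$ there is $\nu'\in\mathfrak S_2$ with $O(\nu')=O'$, in which $X$ affects $T$ for each listed $(X,T)$.

*Proof sketch.* Mix in a little of the model in which $X$ controls only the parity of $T$. Any one member of $T$ can carry this dependence. ∎

Requirements with $|T|=1$ let us isolate any single order in $O(\nu)$. Lemmas 2 and 4 are proved in Appendix B.

## 4 Counting Stable Assumptions

### 4.1 Finitely Many Variables

**Theorem 1.** $R(n)=\lfloor (n-1)^2/4\rfloor+1$ for every $n\ge1$. In particular, $\varpi$ has a continuous section iff $n\le2$.

*Proof.* Put $q=(n-2)+(n-4)+\cdots=\lfloor(n-1)^2/4\rfloor$, summing only the positive terms.

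*Upper bound.* For $\nu\in\mathfrak S_2$ define
$$L_0=\mathbf V,\qquad L_{j+1}=\{X\in L_j: X\text{ affects }L_j\}.$$
By Lemma 1(b,c), the last member of a nonempty $L_j$ in a compatible order is not in $L_{j+1}$. So $|L_j|\le\max(n-j,0)$, and
$$\rho(\nu)=\sum_{j\ge1}|L_{2j}|\in\{0,\dots,q\}.$$
By Lemma 1(a) and induction on $j$, we have $L_j(\nu')\supseteq L_j(\nu)$ for all $\nu'$ near $\nu$. Hence the sets $L_{2j}$ are locally constant on each level set $K$ of $\rho$. We show that Lemma 3 applies to each of these $q+1$ level sets.

Give $X\in L_{2j}\setminus L_{2j+2}$ the key $(j,\,e_\nu(X,L_{2j}))$. Let $\pi(\nu)$ list the variables by lexicographically decreasing key, with equal keys sharing a block. Strict inequalities between keys persist near $\nu$ within $K$, which is the refinement condition.

To check admissibility, let $X\in L_{2j}\setminus L_{2j+2}$, and let $S$ be the union of its block and all earlier blocks. If $e_\nu(X,L_{2j})=0$, then $X$ does not affect $S\subseteq L_{2j}$. Otherwise $X\in L_{2j+1}\setminus L_{2j+2}$, so $X$ does not affect $L_{2j+1}$. In this case each $Y\in S$ either lies in $L_{2j+2}$ or has $e_\nu(Y,L_{2j})>0$, so $S\subseteq L_{2j+1}$. Again $X$ does not affect $S$. Lemmas 2 and 3 give $R(n)\le q+1$.

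*Lower bound.* Let $H_1,\dots,H_R$ be stable and exhaustive. Put $K_i=\varpi(H_i)$ and $I(\nu)=\{i:\nu\in\overline{K_i}\}$. Then $I(\nu)$ is never empty, and $I(\nu')\subseteq I(\nu)$ for $\nu'$ near $\nu$. We take every perturbation below small enough for this inclusion to hold, and show that $I$ can be made to shrink $q$ times.

Say that $\nu$ is *free on $S$* if $O(\nu)$ consists exactly of the orders that list $S$ first, in any manner, followed by $\mathbf V\setminus S$ in one fixed order. The model of $n$ independent fair bits is free on $\mathbf V$. It suffices to prove the following claim and apply it repeatedly.

> If $\nu$ is free on $S$ and $|S|\ge3$, then some $\nu^*$ is free on a set of size $|S|-2$ and has $|I(\nu^*)|\le|I(\nu)|-(|S|-2)$.

Choose $X\in S$, put $T=S\setminus\{X\}$, and impose $(X,T)$ by Lemma 4. We now maintain a set $P\subsetneq T$, initially empty, and a current point $\nu$ with two properties. First, $X$ affects $T$. Second, $O(\nu)$ consists of those original orders that meet $(X,T)$ and place all of $P$ before $X$.

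Suppose $|T\setminus P|\ge2$. Choose $i$ with $\nu\in K_i$. By Lemma 1(b), $X$ moves some $Y\in T$ in the lift of $\nu$ in $H_i$. By Lemma 1(c), $Y\notin P$. Stability gives an open neighborhood $W$ of $\nu$ such that $X$ moves $Y$ in the $H_i$-lift of every point of $W\cap K_i$. So every point of $W\cap K_i$ has a compatible order with $X\prec Y$.

Now impose $(Y,\{X\})$. This is possible because $T\setminus P$ has another member that can follow $X$. We obtain $\nu'\in W$ with both properties for $P\cup\{Y\}$. By Lemma 1(d), all points near $\nu'$ have only orders with $Y\prec X$. They also lie in $W$, so they are not in $K_i$. Thus $i\in I(\nu)\setminus I(\nu')$.

After $|T|-1=|S|-2$ such steps, $T\setminus P$ is a singleton $\{Y^*\}$. The compatible orders list $P$ in any manner, then $X$, then $Y^*$, then $\mathbf V\setminus S$. So the current point is free on $P$, which proves the claim. ∎

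### 4.2 Infinitely Many Variables

For countably infinite $\mathbf V$, the models of [10] have atomless counterfactual distributions and respect some order in which each variable has finitely many predecessors. Interventions are finite. Level 3 carries the weak topology and Level 2 the product of weak topologies. Stability and exhaustiveness are defined as before.

**Theorem 2.** If $\mathbf V$ is infinite, no countable family of stable assumptions is exhaustive.

*Proof sketch.* Take infinitely many independent copies of Example 1, and use the $i$th to defeat the $i$th assumption. Continuity forces that assumption to rule out one of the two values in (2) on the basis of finitely precise data. Once it does, give $t_i$ the sign that requires that value. See Appendix C. ∎

## 5 Uniform Inference Needs Nearly the Whole Order

The level sets of $\rho$ are not all closed, and the sections built in Theorem 1 need not extend to their boundaries. If we ask for uniform guarantees, the count rises from quadratic to nearly factorial.

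**Theorem 3.** For every $n\geq1$,
$$\frac{n!}{3^n}\le N_0(n)\le\frac{n!}{2^{\lfloor n/2\rfloor}}.$$

*Proof sketch.* Perturb the data so that any half of the other variables may precede $X$, but no more than half. Every lift must then let $X$ move at least half of them, so it is consistent with at most one choice of the preceding half. Each choice therefore needs its own assumptions. Recursing within both halves, as in quicksort, gives the lower bound. For the upper bound, one assumption can tolerate uncertainty about the order within consecutive pairs. ∎

That argument uses conflicts of smaller and smaller size, so one might hope to escape it by settling for fixed accuracy. The next theorem measures how little this saves.

**Theorem 4.** There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and all $0<\varepsilon<1$,
$$\Big(\frac{cn}{\ln n}\Big)^n\le N_\varepsilon(n)\le\Big(\frac{Cn}{\ln n}\Big)^n .$$

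*Proof sketch.* For the lower bound, each of about $n/\log_2 n$ marker variables is secret-shared among the other variables by a random linear code (cf. [2]). This gives a single $\nu$ with $(cn/\ln n)^n$ compatible orders, any two of which force probabilities $0$ and $1$ on some counterfactual event. For the upper bound, we merge each compatible order greedily into an admissible layering and show that few layerings arise. ∎

Both theorems are proved in Appendix D. Since $H$ and $\overline H$ have the same width, and $\varpi(\overline H)$ is closed, discarding a negligible set of experimental results does not help.

**Corollary 2.** Suppose finitely many assumptions, each of width less than $1$, together accommodate a dense subset of $\mathfrak S_2$. Then there are at least $(n!)^{1-o(1)}$ of them.

## 6 Conclusion

Assumptions that identify counterfactuals cannot be verified [10]. We have shown that, once the causal order is in doubt, those that support uniform inference can nonetheless be refuted, and that nearly $n!$ of them are needed to leave every experimental outcome open. The separation between empirical content and counterfactual convention that holds within one order does not extend across orders.

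The two standards of learning respond differently to genericity. The points with a unique compatible order form an open dense set (Lemmas 1(d) and 4), and one stable assumption covers it (Lemma 3). So Theorem 1 measures the cost of including the exceptional points, whereas the cost in Theorems 3 and 4 remains when they are deleted.

We have not determined the exponential constants in Theorems 3 and 4. Our upper bounds also use the binary range through Lemma 2, and the exact counts for larger ranges remain open.

## References

[1] E. Bareinboim, J. D. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. Technical Report R-60, Causal AI Lab, Columbia University, 2020.

[2] H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. In *Proceedings of EUROCRYPT*, 2007.

[3] A. P. Dawid. Causal inference without counterfactuals. *Journal of the American Statistical Association*, 95, 2000.

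[4] L. De Lara. Canonical representations of Markovian structural causal models: A framework for counterfactual reasoning. arXiv:2507.16370, 2025.

[5] M. Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 29, 2003.

[6] K. Genin and K. Kelly. The topology of statistical verifiability. In *Proceedings of TARK*, 2017.

[7] N. Gisin. Impossibility of covariant deterministic nonlocal hidden-variable extensions of quantum theory. *Physical Review A*, 83, 2011.

[8] J. Grunhaus, S. Popescu, and D. Rohrlich. Jamming nonlocal quantum correlations. *Physical Review A*, 53, 1996.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[10] D. Ibeling and T. Icard. A topological perspective on causal inference. In *Proceedings of NeurIPS*, 2021. arXiv:2107.08558.

[11] K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. In *Proceedings of UAI*, 2010.

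[12] P. Lauand, B. N. Bekele, and E. Wolfe. Quantum nonclassicality from causal data fusion. arXiv:2405.19252, 2024.

[13] E. Michael. Continuous selections I. *Annals of Mathematics*, 63, 1956.

[14] M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. In *Proceedings of ICML*, 2019.

[15] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the AMS*, 71, 1965.

[16] J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

[17] E. Rossetto and A. Antonucci. Partial identification under causal orders by linear programming. arXiv:2608.24427, 2026.

[18] S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3, 1987.

[19] J. Tian, C. Kang, and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

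[20] V. Vilasini and R. Colbeck. A general framework for cyclic and fine-tuned causal models and their compatibility with space-time. arXiv:2109.12128, 2021.

# Appendices

## A Proofs from §2

*Proof of Proposition 1.* Let $\hat\nu$ be the vector of empirical frequencies, so that $\mathbb E\|\hat\nu-\varpi(\mu)\|^2=O(1/\ell)$ uniformly in $\mu$.

(a) Suppose $H$ is stable. Then $\{\mu\in H:\mu(E)>r\}=H\cap\varpi^{-1}(G)$ for an open subset $G$ of the ambient Euclidean space. Affirm the hypothesis when the ball of radius $c\ell^{-1/4}$ about $\hat\nu$ lies in $G$. For a large constant $c$, Chebyshev's inequality gives both conditions.

Conversely, suppose these hypotheses are verifiable given $H$. The probability that the $\ell$th test affirms is a polynomial $p_\ell$ in $\varpi(\mu)$. Within $H$, the hypothesis holds iff $p_\ell(\varpi(\mu))>\delta$ for some $\ell$, so it is the preimage of an open set. These hypotheses generate the topology of $H$, which is Hausdorff. Hence $\varpi|_H$ is injective with continuous inverse.

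(b) The sample space is finite, so the risk of a fixed estimator is continuous in $\mu$. Its supremum over $H$ therefore equals its supremum over $\overline H$. Two points of $\overline H$ attaining the width have the same sampling law, so their risks sum to at least $w(H)$ by the triangle inequality.

For the upper bound, let $\hat\mu\in\overline H$ minimize $\|\varpi(\hat\mu)-\hat\nu\|$. Then $\|\varpi(\hat\mu)-\varpi(\mu)\|\le2\|\hat\nu-\varpi(\mu)\|$, which tends to zero in probability uniformly on $H$. By compactness, for each $\eta>0$, points of $\overline H$ with sufficiently close projections are at distance at most $w(H)+\eta$. Since $d\le1$, the bound on the risk follows. ∎

## B Proofs from §3

The inversion of (1) for binary variables is known (see [12], and compare [19]). We derive the form we need.

*Proof of Lemma 2.* Fix an SCM inducing $\nu$, with laws $Q_v$. We first show that if $X\in S$ does not affect $S$, then the marginal $Q_v|_S$ does not depend on $v_X$.

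Let $T\subseteq S\setminus\{X\}$, and let $\alpha$ set $\mathbf V\setminus(T\cup\{X\})$ according to $v$. By (1) and the hypothesis,
$$Q_v(F_T=v_T,\ F_X=v_X)=\nu_\alpha(v_T,v_X),$$
$$Q_v(F_T=v_T)=\nu_{\alpha,v_X}(v_T)=\nu_\alpha(v_T).$$
Subtracting, we find that for both values of $x$,
$$Q_v(F_T=v_T,\ F_X=x)=\nu_\alpha(v_T,x).$$
Neither the event on the left nor the number on the right involves $v_X$. Because the variables are binary, the probabilities of these events, over all $T$ and $x$, determine $Q_v|_S$ by inclusion–exclusion. This proves the assertion.

Put $S_j=B_1\cup\dots\cup B_j$. If $X\in B_k$ with $k\ge j$, then $Q_v|_{S_k}$ does not depend on $v_X$, and so neither does $Q_v|_{S_j}$. Thus $Q_v|_{S_j}$ depends only on $v_{S_{j-1}}$.

Take independent uniform variables $U_1,\dots,U_m$ and define recursively
$$F'_{B_j}(v)=g_j\big(v_{S_{j-1}},\,F'_{S_{j-1}}(v),\,U_j\big).$$
Here $g_j(v_{S_{j-1}},z,\cdot)$ samples from the conditional law of $F_{B_j}$ given $F_{S_{j-1}}=z$ under $Q_v$, and is arbitrary when that condition has probability zero. By induction, $F'_{S_j}(v)$ has law $Q_v|_{S_j}$ and depends on $v$ only through $v_{S_{j-1}}$. So the coordinates of $F'$ are the mechanisms of an SCM that respects $\pi$ and has the same laws $Q_v$. By (1), it induces $\nu$. ∎

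*Proof of Lemma 4.* By Lemma 1(a) we may impose the requirements one at a time, so consider a single $(X,T)$. Take independent fair bits $U_V$, choose $Y\in T$, and define
$$Y=X\oplus\bigoplus_{V\in T\setminus\{Y\}}U_V,\qquad V=U_V\quad(V\ne Y).$$
Here $Q_v$ is uniform on the valuations whose parity on $T$ is $v_X$, whichever $Y$ was chosen. So all these models induce one point $J\in\mathfrak S_2$, which is compatible with every order meeting $(X,T)$. Also $X$ affects $T$ in $J$.

Put $\nu'=(1-t)\nu+tJ$. By convexity, $\nu'\in\mathfrak S_2^\prec$ for each ${\prec}\in O'$. The differences appearing in $e_{\nu'}(X,T)$ are affine in $t$ and not all zero at $t=1$. Hence $X$ affects $T$ in $\nu'$ for all small $t>0$. For such $t$, Lemma 1(b,c) shows that every order in $O(\nu')$ meets $(X,T)$. For $t$ small enough, Lemma 1(d) also gives $O(\nu')\subseteq O(\nu)$. So $O(\nu')=O'$. ∎

## C Proofs from §4

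The construction follows the pattern of the usual diagonal argument for computably inseparable sets.

*Proof of Theorem 2.* Let $H_1,H_2,\dots$ be stable, and partition $\mathbf V$ into triples $(X_i,Y_i,Z_i)$. For $t\in[-1,1]^{\mathbb N}$, run independent copies of Example 1 with parameter $t_i$ on the $i$th triple. The model respects an order listing the triples one after another. It is atomless because it exhibits infinitely many independent fair bits. It therefore induces a point $\nu(t)\in\mathfrak S_2$, which depends continuously on $t$.

Let $D_i=\{t:\nu(t)\in\varpi(H_i)\}$. For $t\in D_i$, let $g_i(t)$ be the probability, under the $H_i$-lift of $\nu(t)$, that $Y_i$ takes different values under $X_i:=0$ and $X_i:=1$. This event is clopen, so $g_i$ is continuous on $D_i$. The argument for (2) applies unchanged: $g_i(t)=1$ if $t_i>0$, and $g_i(t)=0$ if $t_i<0$.

We freeze coordinates in stages $k=0,1,\dots$, starting with none frozen. At stage $k$, let $C_k$ be the set of $t$ that take the values already frozen and satisfy $|t_i|\le2^{-k}$ at all other coordinates. Then, for each unfrozen $i$:

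- if $g_i>0$ throughout $C_k\cap D_i$, freeze $t_i=-2^{-k}$;
- otherwise, if $g_i<1$ throughout $C_k\cap D_i$, freeze $t_i=2^{-k}$.

Let $t^*$ take the frozen values, and the value $0$ at coordinates that are never frozen. Then $t^*\in C_k$ for all $k$, and $C_k$ has diameter at most $2^{1-k}$ in the supremum metric.

Suppose $t^*\in D_i$. At least one of $g_i(t^*)>0$ and $g_i(t^*)<1$ holds. By continuity, that inequality holds throughout $C_k\cap D_i$ for large $k$. So coordinate $i$ is frozen at some stage. If the first rule was used, then $g_i(t^*)>0$ and $t_i^*<0$. If the second was used, then $g_i(t^*)<1$ and $t_i^*>0$. Both are impossible, so $\nu(t^*)$ lies in no $\varpi(H_i)$. ∎

## D Proofs from §5

### D.1 Proof of Theorem 3

*Upper bound.* There are $n!/2^{\lfloor n/2\rfloor}$ layerings $\sigma$ whose blocks are pairs, apart from a final singleton when $n$ is odd. Every order refines one of them. Let $K_\sigma$ be the union of the $\mathfrak S_2^\prec$ over all orders $\prec$ refining $\sigma$. This set is compact.

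Let $\nu\in K_\sigma$, and fix a compatible order refining $\sigma$. Consider a block $\{X,Y\}$ with $X\prec Y$, and let $S$ be its union with all earlier blocks. By Lemma 1(b,c), $Y$ does not affect $S$ and $X$ does not affect $S\setminus\{Y\}$. So at most one member of the block affects $S$. If one does, split the block and put that member first. A final singleton does not affect $\mathbf V$, for the same reason.

The resulting layering $\pi(\nu)$ is admissible, and its splits persist near $\nu$ in $K_\sigma$. By Lemmas 2 and 3, one assumption of width zero covers $K_\sigma$.

*Lower bound.* Take a finite exhaustive family of width zero and replace each member by its closure. Each $H_i$ is then compact and stable, and $K_i=\varpi(H_i)$ is closed. Put $I(\nu)=\{i:\nu\in K_i\}$, so that $I(\nu')\subseteq I(\nu)$ for $\nu'$ near $\nu$.

Define $h(1)=h(2)=1$ and, for $k\ge3$,
$$h(k)=\binom{k-1}{a}h(a)h(b),\qquad a=\lfloor (k-1)/2\rfloor,\quad b=k-1-a .$$

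*Claim.* If $O(\nu)$ is exactly the set of orders refining a layering $\pi$, then $|I(\nu)|\ge\prod_{B\in\pi}h(|B|)$.

We use induction on the number of pairs of variables that share a block. If all blocks have size at most $2$, the claim is exhaustiveness. Otherwise take a block $B$ of size $k\ge3$, choose $X\in B$, and put $B'=B\setminus\{X\}$.

By Lemma 4, impose $(X,T)$ for every $T\subseteq B'$ of size $a+1$. This gives $\nu'$ with $I(\nu')\subseteq I(\nu)$, in which $X$ affects every such $T$. Its compatible orders are the refinements of $\pi$ that put at most $a$ members of $B'$ before $X$.

For $i\in I(\nu')$, let $P_i\subseteq B'$ be the set of variables that $X$ does not move in the $H_i$-lift of $\nu'$. By Lemma 1(b), $P_i$ contains no set of size $a+1$. So $|P_i|\le a$.

For each $P\subseteq B'$ of size $a$, form $\pi_P$ by replacing $B$ with the three blocks $P$, $\{X\}$, $B'\setminus P$. Lemma 4 gives points $\nu_P$, arbitrarily near $\nu'$, whose compatible orders are exactly the refinements of $\pi_P$. Choose $\nu_P$ so near that $I(\nu_P)\subseteq I(\nu')$ and, for each $i\in I(\nu_P)$, the variable $X$ still moves all of $B'\setminus P_i$ in the $H_i$-lift of $\nu_P$. Stability makes this possible.

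By Lemma 1(c), $X$ moves no member of $P$ in any lift of $\nu_P$. So $i\in I(\nu_P)$ implies $P\subseteq P_i$, and hence $P=P_i$. The $\binom{k-1}{a}$ sets $I(\nu_P)$ are therefore disjoint subsets of $I(\nu)$. Applying the induction hypothesis to each $\nu_P$ proves the claim.

The model of independent fair bits, with $\pi$ a single block, now gives $N_0(n)\ge h(n)$. Put $p(k)=k!/h(k)$, so that $p(k)=k\,p(a)p(b)$ for $k\ge3$. We show that $p(k)\le3^{k+1}/(4(k+1))$. This holds for $k=1,2$. For $k\ge3$ we have $4(a+1)(b+1)\ge k(k+2)$, so by induction
$$p(k)\le\frac{k\,3^{k+1}}{16(a+1)(b+1)}\le\frac{3^{k+1}}{4(k+2)}.$$
In particular $p(n)\le3^n$. ∎

### D.2 Proof of Theorem 4: Lower Bound

*The model.* Put $r=\lceil\log_2n\rceil$ and $m=\lfloor(n-r)/(r+1)\rfloor$. Divide $\mathbf V$ into markers $M_1,\dots,M_m$, a set $\mathbf W$ of $mr$ variables, and at least $r$ remaining *address* variables. Fix distinct valuations $z_1,\dots,z_m$ of the address.

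For each $j$, fix a matrix $G_j\in\mathbb F_2^{\mathbf W\times(jr+1)}$ and a vector $b_j\in\mathbb F_2^{\mathbf W}$, to be chosen below. Let the $U_j\in\mathbb F_2^{jr+1}$ be independent and uniform. The markers and the address have constant mechanisms. When the address is $z_j$, set
$$\mathbf W=G_jU_j+M_jb_j,$$
and at any other address set $\mathbf W=0$. Let $\nu\in\mathfrak S_2$ be the induced point.

*Compatible orders.* Call $P\subseteq\mathbf W$ *$j$-blind* if $b_j+G_ju$ vanishes on $P$ for some $u$. A *schedule* is a map $\sigma:\mathbf W\to\{1,\dots,m\}$ whose fibers all have size $r$. Put $P_j(\sigma)=\sigma^{-1}\{1,\dots,j\}$. Fix an order $\prec_\sigma$ that lists
$$\text{the address},\ \sigma^{-1}(1),\ M_1,\ \dots,\ \sigma^{-1}(m),\ M_m .$$
Call $\sigma$ *good* if $P_j(\sigma)$ is $j$-blind for every $j$.

Replacing $b_j$ by $b_j+G_ju$ changes no $Q_v$, because $U_j$ is uniform. For good $\sigma$ we can thereby remove the dependence of $P_j(\sigma)$ on $M_j$, for all $j$ at once. Hence ${\prec_\sigma}\in O(\nu)$.

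*Conflicts.* Say that $\sigma$ and $\tau$ *clash* if $P_j(\sigma)\cup P_j(\tau)$ is not $j$-blind for some $j$. By linear algebra there is then a vector $\lambda$, supported on this union, with $\lambda^\top G_j=0$ and $\lambda^\top b_j=1$. Under the intervention that sets the address to $z_j$ and $M_j:=x$, we have $\lambda^\top\mathbf W=x$ almost surely. This is a Level 2 fact, so it holds in every lift of $\nu$.

Let $E$ be the event that $P_j(\tau)$ takes the same values under these two interventions, $x=0$ and $x=1$. A lift in $\mathfrak S_3^{\prec_\tau}$ gives $E$ probability $1$. In a lift in $\mathfrak S_3^{\prec_\sigma}$, the variables of $P_j(\sigma)$ are unchanged while $\lambda^\top\mathbf W$ changes, so $E$ has probability $0$. Any two such lifts are at distance $1$.

Now take a finite exhaustive family of width at most $\varepsilon<1$, with each member closed without loss of generality. For good $\sigma$, Lemma 4 gives a sequence tending to $\nu$ whose only compatible order is $\prec_\sigma$. Some $H_i$ contains lifts of infinitely many of its terms. By compactness, that $H_i$ contains a lift of $\nu$ in $\mathfrak S_3^{\prec_\sigma}$. Clashing schedules cannot use the same $H_i$. So $N_\varepsilon(n)$ is at least the size of any pairwise clashing set of good schedules.

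*Choosing the codes.* Choose all entries of the $G_j$ and $b_j$ independently and uniformly. Let $s=(mr)!/(r!)^m$ be the number of schedules. Let $g$ be the number of good schedules, and $p$ the number of ordered pairs of schedules that do not clash.

Any given $jr$ rows of $G_j$ are linearly independent with probability at least $1-\sum_{i=0}^{jr-1}2^{i-jr-1}>1/2$. In that case the corresponding set is $j$-blind. So $\mathbb Eg\ge2^{-m}s$.

A fixed set $P$ is $j$-blind with probability at most $2^{jr+1-|P|}$, by a union bound over $u$. Also
$$\sum_j\big(|P_j(\sigma)\cup P_j(\tau)|-jr\big)=\tfrac12\sum_j|P_j(\sigma)\,\triangle\,P_j(\tau)|=\tfrac12\|\sigma-\tau\|_1 .$$
By independence over $j$, the pair $\sigma,\tau$ fails to clash with probability at most $2^{m-\|\sigma-\tau\|_1/2}$. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, summing gives $\mathbb Ep\le s\,2^m6^{mr}$.

Join two distinct good schedules when they do not clash. If this graph has $e$ edges, then $g+2e\le p$, because a good schedule does not clash with itself. By Turán's theorem it has an independent set of size at least $g^2/(g+2e)\ge g^2/p$, where we read $0/0$ as $0$. By Cauchy–Schwarz,
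$$\mathbb E\,\frac{g^2}{p}\ \ge\ \frac{(\mathbb Eg)^2}{\mathbb Ep}\ \ge\ \frac{s}{8^m6^{mr}}\ \ge\ \frac{(m/\mathrm e)^{mr}}{8^n}.$$
Some choice of codes attains this bound. Finally, $m=\Theta(n/\ln n)$ and $n-mr\le m+2r$, so $m^{n-mr}=2^{O(n)}$. The bound is thus $m^n2^{-O(n)}\ge(cn/\ln n)^n$. ∎

### D.3 Proof of Theorem 4: Upper Bound

Put $\Lambda=\lfloor4^n(n/\ln n)^n\rfloor$.

*Few layerings suffice at each point.* Fix $\nu$, and let $Z(S)$ be the set of $X\in S$ that do not affect $S$. Given ${\prec}\in O(\nu)$, start from $S_1=\mathbf V$. Let $B_j$ be the longest $\prec$-final segment of $S_j$ contained in $Z(S_j)$, and put $S_{j+1}=S_j\setminus B_j$. By Lemma 1(b,c), $B_j$ contains the last element $X_j$ of $S_j$, which we call its *leader*. The process ends with an admissible layering $(B_m,\dots,B_1)$ that $\prec$ refines. We show that at most $\Lambda$ layerings arise as $\prec$ varies.

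Put $C_1=Z(S_1)$ and $C_j=Z(S_j)\setminus Z(S_{j-1})$ for $j\ge2$. Then $X_j\in C_j$, by maximality of $B_{j-1}$ when $j\geq 2$. The sets $C_j$ are disjoint. Indeed, if $i<j$ and $X\in Z(S_i)\cap S_j$, then $X\in Z(S_{j-1})$ by Lemma 1(a).

Fix an enumeration of $\mathbf V$, and let $k_j\ge1$ be the rank of $X_j$ within $C_j$. Disjointness gives $\sum_jk_j\le n$. Record three things:

1. the sequence $(k_1,\dots,k_m)$, for which there are fewer than $2^n$ possibilities;
2. the set of non-leaders, for which there are at most $2^n$;
3. the block index of each non-leader, for which there are at most $m^{n-m}$.

These determine the layering. Knowing $S_1,\dots,S_j$, we recover $C_j$, then $X_j$, then $B_j$ and $S_{j+1}$.

It remains to check that $m^{n-m}\le(n/\ln n)^n$. Write $m=tn/\ln n$. For $t\le1$ the bound is clear. For $t>1$ we have $m\ge\sqrt n$, so $m^m\ge \mathrm e^{tn/2}$, and the bound follows from $t\,\mathrm e^{-t/2}<1$.

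*Local lists.* By Lemma 2, choose a lift of $\nu$ in $\mathfrak S_3^\pi$ for each of these layerings $\pi$. This list has at most $\Lambda$ entries and meets $\mathfrak S_3^\prec$ for every ${\prec}\in O(\nu)$. By Lemma 1(d) and Fact 1, $\nu$ has an open neighborhood $W_\nu$ in which every point has a lift within $\varepsilon/2$ of some entry.

*Assembling the lists.* We use the standard covering by shifted grids (cf. [15]). The coordinates $\nu_\alpha(v)$ with $v$ agreeing with $\alpha$ embed $\mathfrak S_2$ in $\mathbb R^D$, where $D=4^n$. For each color $\gamma\in\{0,\dots,D\}$, take the cubical grid of mesh $\delta$ shifted by $\gamma\delta/(D+1)$ in every coordinate. Shrink each of its closed cubes by $\delta/(3(D+1))$ on every side.

Cubes of one color are disjoint. Each coordinate of a point falls in the gaps of at most one color, so every point lies in a cube of some color. Call the nonempty intersections of these cubes with $\mathfrak S_2$ *cells*. By compactness, for small $\delta$ each of the finitely many cells lies in some $W_\nu$. Give the cell the list of that $\nu$, padded by repetition to length $\Lambda$.

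Let $H_{\gamma,i}$ consist of those $\mu\in\mathfrak S_3$ that project into a cell of color $\gamma$ and lie within $\varepsilon/2$ of the $i$th entry of that cell's list. These sets are closed and form an exhaustive family. Two members of $H_{\gamma,i}$ with the same projection use the same cell, so they are at distance at most $\varepsilon$. Hence
$$N_\varepsilon(n)\le(4^n+1)\Lambda\le(Cn/\ln n)^n .\qquad∎$$
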